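# A Short Variational Proof of the Neighboring Feasible Trajectories Theorem under Pure State Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the Neighboring Feasible Trajectories (NFT) theorem of Frankowska and Mazzola, a linear $W^{1,1}$ estimate for differential inclusions under a nonsmooth state constraint. The proof uses Ekeland's principle and a single needle variation. We keep the original regularity assumptions, weaken the inward pointing condition, and require the velocity sets at boundary points to be bounded. Boundedness is automatic if the right-hand side has compact values, or if its growth bound holds at every time. The original statement imposes that bound only almost everywhere, and we show by an example that it is false if unbounded values are allowed at the exceptional times.**

## I. INTRODUCTION

Let $K\subset\mathbb R^n$ be closed and nonempty, and let $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ have closed nonempty values. An *$F$-trajectory* on $[\sigma,1]$ is an absolutely continuous solution of

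$$x'(t)\in F(t,x(t))\quad\text{a.e. in }[\sigma,1]. \tag{I.1}$$

It is *feasible* if it stays in $K$. Given an $F$-trajectory $\hat x$ that starts in $K$, an NFT theorem provides a feasible one with the same initial state, whose distance from $\hat x$ is at most proportional to $\max_t d_K(\hat x(t))$. Such estimates lead to Lipschitz continuity of value functions and to normality of the maximum principle.

Inward pointing conditions were used by Soner [14] for smooth constraints, and NFT theorems were obtained under them in [12] and [10]. Bettiol, Bressan and Vinter [3] showed that the classical condition does not give a linear $W^{1,1}$ estimate when $K$ has a corner. Frankowska and Mazzola then proposed a stronger condition and announced such an estimate in [7, Theorem 2.1], without proof. Versions of it were proved in [8], [9] and, in infinite dimensions, in [6]. These are the works closest to the present one.

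The proofs known to us are constructive. In outline, the inward pointing condition is first made uniform near the boundary. On a short interval, the velocities that do not point inward are replaced until the time spent on replacements is proportional to the violation. Feasibility is then checked before and after that moment, and the construction is iterated over a partition of $[0,1]$. The $L^\infty$ estimate in [2, Theorem 4.1] is a recent instance of a similar scheme.

We do not construct the feasible trajectory. Instead we apply Ekeland's principle to a penalty in which early violations weigh much more than late ones. If the resulting trajectory had positive penalty, one needle variation in the first interval of violation would improve it. The argument is by contradiction, so the inward pointing condition is invoked once, at one point and for one velocity. No uniform version of that condition, tuning of a correction time, or induction over intervals is needed. The price is that the constant in the estimate is not explicit.

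Several ingredients are borrowed. The velocity replacement and the use of the oriented distance come from [7]–[9]. Combining the variational principle with needle variations goes back to Ekeland [4], and deriving error bounds from that principle is standard [11, Section 7.1]. What we add is the weighted penalty and the limiting argument that it permits.

Our theorem has one hypothesis that is not written in [7]: $F(t,x)$ is bounded when $x\in\partial K$. Section IV shows that the statement in [7] is false without it. Sections II and III state and prove the theorem.

## II. NFT THEOREM

We write $B(x,r)$ for closed balls, $B=B(0,1)$, and $d_K$ for the distance to $K$. Clarke's tangent and normal cones are $C_K(x)$ and $N_K(x)$. For arcs on $[\sigma,1]$ set

$$\|x\|=|x(\sigma)|+\int_\sigma^1|x'(t)|\,dt .$$

This $W^{1,1}$ norm dominates the supremum norm. Using $\|x\|_{L^1}+\|x'\|_{L^1}$ instead changes the constant below by a factor of at most $2$. The relation $w\in\operatorname{Liminf}_{(s,y)\to(t,x)}F(s,y)$ means that $\operatorname{dist}(w,F(s,y))\to0$ as $(s,y)\to(t,x)$.

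The regularity assumptions of [7] are

$$\begin{cases}
F(\cdot,x)\text{ is Lebesgue measurable for all }x;\\
F\text{ is upper semicontinuous at each point of }[0,1]\times\partial K;\\
\exists\,\gamma\in L^1:\ F(t,x)\subset\gamma(t)(1+|x|)B\text{ for a.e. }t\text{ and all }x;\\
\forall R>0\ \exists\,\lambda_R\in L^1:\ F(t,\cdot)\text{ is }\lambda_R(t)\text{-Lipschitz on }RB\text{ for a.e. }t.
\end{cases}\tag{II.1}$$

We also assume that

$$F(t,x)\text{ is bounded for all }(t,x)\in[0,1]\times\partial K, \tag{II.2}$$

and we use the inward pointing condition

$$\begin{cases}
\forall\,(t,x)\in[0,1]\times\partial K,\ \forall\,v\in F(t,x)\setminus\operatorname{Int}C_K(x),\\
\exists\,w\in\operatorname{Liminf}_{(s,y)\to(t,x)}F(s,y)\ \text{ with }\ w-v\in\operatorname{Int}C_K(x).
\end{cases}\tag{II.3}$$

*Remark:*

1. In [7] it is assumed that $\operatorname{Int}C_K(x)\neq\emptyset$ on $\partial K$ and that, for each $R>0$, there are $M_R,\rho_R>0$ with the following property. For $t,x,v$ as in (II.3) with $|x|\le R$, some $w$ in the above lower limit satisfies
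$$|w-v|\le M_R,\qquad\langle\nu,w\rangle\le-\rho_R,\qquad\langle\nu,w-v\rangle\le-\rho_R \tag{II.4}$$
for all unit vectors $\nu\in N_K(x)$. By polarity, the last inequality gives $B(w-v,\rho_R)\subset C_K(x)$. Hence the condition of [7] implies (II.3).

2. Condition (II.2) holds if the growth bound in (II.1) is valid for every $t$, with $\gamma$ real valued. It also holds for $F(t,x)=f(t,x,U)$ with $f$ continuous and $U$ compact, which is the setting of the normal maximum principle in [7, Theorem 3.1].

**Theorem 2.1 (NFT):** *Assume (II.1), (II.2) and (II.3). For every $r_0>0$ there is $C>0$ with the following property. Let $\sigma\in[0,1]$ and $\varepsilon_0>0$, let $\hat x$ be an $F$-trajectory on $[\sigma,1]$ with $\hat x(\sigma)\in K\cap r_0B$, and put $\Delta=\max_{[\sigma,1]}d_K(\hat x(\cdot))$. Then some $F$-trajectory $x$ on $[\sigma,1]$ satisfies*

$$x(\sigma)=\hat x(\sigma),\qquad x((\sigma,1])\subset\operatorname{Int}K,\qquad\|x-\hat x\|\le C(\Delta+\varepsilon_0). \tag{II.5}$$

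*If $\Delta>0$, the choice $\varepsilon_0=\Delta$ gives $\|x-\hat x\|\le2C\Delta$.*

## III. PROOF OF THE NFT THEOREM

We use three classical results.

**Ekeland's principle** [4], [1]. Let $J\ge0$ be continuous on a closed subset $X$ of a Banach space, let $\hat x\in X$ and $\kappa>0$. Then some $x\in X$ satisfies $\kappa\|x-\hat x\|\le J(\hat x)$ and $J(x)\le J(y)+\kappa\|y-x\|$ for all $y\in X$.

**Filippov's theorem** [5], [1]. Under (II.1), for each $R>0$ there is $A>0$ such that, for any $\sigma$ and any absolutely continuous $z:[\sigma,1]\to RB$, some $F$-trajectory $y$ with $y(\sigma)=z(\sigma)$ satisfies

$$\int_\sigma^t|y'-z'|\,d\tau\le A\int_\sigma^t\operatorname{dist}\big(z'(\tau),F(\tau,z(\tau))\big)\,d\tau\qquad\forall\,t\in[\sigma,1]. \tag{III.1}$$

(Apply the globally Lipschitz version to $F(t,\pi(x))$, where $\pi$ is the projection onto the ball of radius $(1+R)e^{\|\gamma\|_{L^1}}$. By Gronwall's lemma, trajectories starting in $RB$ stay in that ball.)

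**Rockafellar's theorem** [13]. If $u\in\operatorname{Int}C_K(\bar x)$, there is $\delta>0$ such that $q+sB(u,\delta)\subset K$ for all $q\in K\cap B(\bar x,\delta)$ and $s\in[0,\delta]$.

Theorem 2.1 is trivial for $K=\mathbb R^n$. Otherwise let $d=d_K-d_{\mathbb R^n\setminus K}$ be the oriented distance. It is $1$-Lipschitz, negative on $\operatorname{Int}K$, zero on $\partial K$, and positive outside $K$.

**Lemma 3.1:** *If $\bar x\in\partial K$ and $u\in\operatorname{Int}C_K(\bar x)$, there is $\eta>0$ such that*

$$d(\xi+sh)\le d(\xi)-\eta s\qquad\forall\,\xi\in B(\bar x,\eta),\ h\in B(u,\eta),\ s\in[0,\eta].$$

*Proof:* Take $\eta=\delta/2$ and put $r=|d(\xi)|\le\eta$. If $\xi\in K$, then $B(\xi,r)\subset K\cap B(\bar x,\delta)$. Hence $B(\xi+sh,r+\eta s)\subset K$, which gives the inequality. If $\xi\notin K$, a nearest point $q\in K$ lies in $B(\bar x,\delta)$. Hence $B(q+sh,\eta s)\subset K$, and $d(\xi+sh)\le r+d(q+sh)\le r-\eta s$. □

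*Proof of Theorem 2.1:* Put $R=(1+r_0)e^{\|\gamma\|_{L^1}}$ and $\lambda=\lambda_R$. By Gronwall's lemma, every $F$-trajectory starting in $r_0B$ satisfies $|x|\le R-1$ and $|x'|\le R\gamma$ a.e.

Suppose that the theorem fails for $r_0$. For each integer $k\ge2$, choose $\sigma<1$, $\hat x$ and $\varepsilon_0$ for which (II.5) cannot be achieved with $C=k^{k+1}$. Decreasing $\varepsilon_0$ preserves this, so we may take $\varepsilon_0\le1/k$. These data depend on $k$, as do $X$, $J$, $i$ and $g$ below.

*Step 1: the penalty.* Let $X$ be the set of $F$-trajectories on $[\sigma,1]$ starting at $\hat x(\sigma)$. It is closed in $W^{1,1}$, because $F(t,\cdot)$ is continuous with closed values for a.e. $t$. Divide $[\sigma,1]$ into consecutive closed intervals $I_1,\dots,I_k$ of equal length. For $x\in X$ define

$$g_x(t)=d(x(t))+\varepsilon_0(t-\sigma),\qquad m_j(x)=\max_{I_j}g_x^+,\qquad J(x)=\sum_{j=1}^kk^{-j}m_j(x),$$

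where $g_x^+=\max\{g_x,0\}$. Each $m_j$ is $1$-Lipschitz on $X$, and $J(\hat x)\le\Delta+\varepsilon_0$. Ekeland's principle gives $x_k\in X$ with $\|x_k-\hat x\|\le k^{k+1}(\Delta+\varepsilon_0)$ and

$$J(x_k)\le J(y)+k^{-k-1}\|y-x_k\|\qquad\forall\,y\in X. \tag{III.2}$$

If $J(x_k)=0$, then $d(x_k(t))<0$ for all $t>\sigma$, and $x_k$ satisfies (II.5). Hence $J(x_k)>0$.

*Step 2: a velocity that does not point inward.* Let $i$ be the first index with $m_i(x_k)>0$. Write $I_i=[a_k,b_k]$ and $g=g_{x_k}$. The function $g$ is absolutely continuous and $g(a_k)\le0$. So $g'>0$ on a set of positive measure between $a_k$ and the first point of $I_i$ where $g=m_i(x_k)$. We can therefore choose a Lebesgue point $t_k\in(a_k,b_k)$ of $x_k'$ such that

$$v_k:=x_k'(t_k)\in F(t_k,x_k(t_k)),\qquad g'(t_k)>0,\qquad\max_{[a_k,t_k]}g^+<m_i(x_k). \tag{III.3}$$

Pass to a subsequence along which $(t_k,x_k(t_k))\to(\bar t,\bar x)$. Since $b_k-a_k\le1/k$ and $|x_k'|\le R\gamma$,

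$$\max_{t\in[a_k,b_k]}|x_k(t)-\bar x|\to0. \tag{III.4}$$

At a zero of $g$ in $[a_k,b_k]$ we have $|d(x_k)|\le1/k$, so $\bar x\in\partial K$. By (II.2) and upper semicontinuity, we may also assume that $v_k\to v\in F(\bar t,\bar x)$.

If $v$ belonged to $\operatorname{Int}C_K(\bar x)$, we could apply Lemma 3.1 with $u=v$, $\xi=x_k(t_k)$ and $h=(x_k(t_k+s)-x_k(t_k))/s$. For large $k$, letting $s\to0+$ would give $g'(t_k)\le-\eta+1/k<0$, contrary to (III.3).

So (II.3) applies to $(\bar t,\bar x,v)$ and provides a vector $w$. From now on, $u=w-v\in\operatorname{Int}C_K(\bar x)$, and $\eta$ is the constant of Lemma 3.1 for this $u$. Neither depends on $k$.

*Step 3: the needle variation.* We claim that there is a constant $L$ such that, for all large $k$ and all sufficiently small $s>0$ (depending on $k$), some $y\in X$ satisfies

$$y=x_k\text{ on }[\sigma,t_k],\qquad\|y-x_k\|\le Ls,\qquad y(t)\in x_k(t)+sB(u,\eta)\text{ on }[t_k+s,b_k]. \tag{III.5}$$

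For small $s$, the arc $z(t)=x_k(t)+\min\{(t-t_k)^+,s\}\,u$ lies in $RB$. Its defect $p(t)=\operatorname{dist}(z'(t),F(t,z(t)))$ satisfies, almost everywhere,

$$p(t)\le\begin{cases}0&\text{on }[\sigma,t_k],\\ |x_k'(t)-v|+\operatorname{dist}(w,F(t,z(t)))&\text{on }[t_k,t_k+s],\\ \lambda(t)|u|s&\text{on }[t_k+s,1].\end{cases}$$

As $t_k$ is a Lebesgue point of $x_k'$,

$$\limsup_{s\to0+}\frac1s\int_\sigma^{b_k}p\ \le\ |v_k-v|+\limsup_{(t,\xi)\to(t_k,x_k(t_k))}\operatorname{dist}(w,F(t,\xi))+|u|\int_{a_k}^{b_k}\lambda .$$

All three terms on the right tend to $0$ as $k\to\infty$; for the second, this is the lower limit property of $w$. Thus $A\int_\sigma^{b_k}p\le\eta s$ for large $k$ and small $s$. The trajectory $y$ given by (III.1) then satisfies (III.5) with $L=|u|+\eta+A|u|\,\|\lambda\|_{L^1}$.

*Step 4: the contradiction.* Fix a large $k$ with $L/(k-1)+L/k<\eta$, and let $s$ be small. By (III.4), (III.5) and Lemma 3.1,

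$$g_y\le g-\eta s\le m_i(x_k)-\eta s\quad\text{on }[t_k+s,b_k].$$

On $[a_k,t_k+s]$ we have $g_y^+\le g^++Ls$. For small $s$ this too is at most $m_i(x_k)-\eta s$, by the last inequality in (III.3). Hence $m_i(y)\le m_i(x_k)-\eta s$.

Moreover, (III.5) gives $m_j(y)=m_j(x_k)$ for $j<i$ and $m_j(y)\le m_j(x_k)+Ls$ for $j>i$. Since $\sum_{j>i}k^{-j}\le k^{-i}/(k-1)$ and $i\le k$,

$$J(y)-J(x_k)+k^{-k-1}\|y-x_k\|\le k^{-i}s\Big(-\eta+\frac L{k-1}+\frac Lk\Big)<0 .$$

This contradicts (III.2). □

*Remark:* Theorem 2.1 remains true if the lower limit in (II.3) is taken of $\overline{co}\,F$ instead of $F$, a relaxation of the kind used in [8], [9]. Only the arc $z$ in Step 3 changes.

By (II.2) and upper semicontinuity, $F\subset MB$ near $(\bar t,\bar x)$ for some $M$. A bounded measurable map with closed nonempty values and its closed convex hull have the same Aumann integral [1, Chapter 8]. So, for large $k$, there is a measurable selection $e(t)\in F(t,x_k(t))$ on $E=[t_k,t_k+s]$ with

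$$\Big|\int_Ee-sw\Big|\le\int_E\operatorname{dist}\big(w,\overline{co}\,F(t,x_k(t))\big)\,dt.$$

Let $z(\sigma)=x_k(\sigma)$, with $z'=e$ on $E$ and $z'=x_k'$ elsewhere. Then $\|z-x_k\|\le2Ms$, and the defect vanishes on $[\sigma,t_k]$ and is at most $2Ms\lambda$ afterwards. For large $k$ and small $s$, the constant value of $z-x_k$ on $[t_k+s,1]$ lies in $sB(u,\eta/2)$, and $2AM\int_{a_k}^{b_k}\lambda\le\eta/2$. Now (III.1) gives (III.5) with $L=2M(1+A\|\lambda\|_{L^1})$.

## IV. UNBOUNDED VELOCITY SETS

The proof used (II.2) only to extract a limit of the velocities $v_k$. This section, which is independent of the proof, shows that the hypothesis cannot be dropped. The example reproduces the zigzag of [3] in a family of rounded corners.

**Proposition 4.1:** *There are $K\subset\mathbb R^4$ and $F$ that satisfy (II.1) and all the conditions of [7] recalled in Remark 1 of Section II, with $F(t,x)$ compact for $t>0$, for which the conclusion of Theorem 2.1 fails.*

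*Proof:* Here subscripts denote coordinates. Put

$$K=\Big\{x\in\mathbb R^4\ \Big|\ x_3\ge\sqrt{x_1^6+x_2^2}\Big\},\qquad\beta(t,x)=\max\Big\{1,\ 3-\frac{2|x_1|}{\sqrt t}\Big\}.$$

Define, for $t>0$ and for $t=0$ respectively,

$$F(t,x)=\Big(\{0\}\times[-2,2]\times\{\beta(t,x)\}\times\{2/\sqrt t\}\Big)\cup\Big(\{(0,0,6)\}\times[0,1/\sqrt t]\Big),$$

$$F(0,x)=\Big(\{0\}\times[-2,2]\times[1,3]\times[0,\infty)\Big)\cup\Big(\{(0,0,6)\}\times[0,\infty)\Big).$$

*The hypotheses hold.* For $t>0$, the map $F$ is continuous with compact values. It is upper semicontinuous at $t=0$ because $F(s,y)\subset F(0,x)$ for all $s,y,x$. Thus (II.1) holds with $\gamma(t)=8+2/\sqrt t$ and $\lambda_R(t)=2/\sqrt t$.

The set $K$ is convex, and $\partial K$ is smooth where $x_1\neq0$. Each unit normal at $x\in\partial K\cap RB$ has the form $\nu=\mu(\zeta_1,\zeta_2,-1,0)$, where $|\zeta_1|\le3R^2$, $|\zeta_2|\le1$, and hence $\mu\ge\rho_R:=(2+9R^4)^{-1/2}$. Consequently,

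$$h_1=0,\ \ h_3\ge|h_2|+1\quad\Longrightarrow\quad\langle\nu,h\rangle\le-\rho_R\ \text{ for all such }\nu. \tag{IV.1}$$

Every such $h$ lies in $\operatorname{Int}C_K(x)$, which is therefore nonempty.

Let $v\in F(t,x)\setminus\operatorname{Int}C_K(x)$. By (IV.1), $v_3\ne6$, so $|v_2|\le2$ and $1\le v_3\le3$. We check (II.4) with $M_R=6$.

- If $t=0$, take $w=(0,0,6,v_4)$. It belongs to $F(s,y)$ for all small $s$, and (IV.1) applies to both $w$ and $w-v$.
- If $t>0$, then $x_1\ne0$, since otherwise $v_3=3$ and (IV.1) would apply to $v$. So there is just one unit normal $\nu$, and $\langle\nu,v\rangle\ge0$. Take $w=(0,0,v_3,v_4)\in F(t,x)$, which lies in the lower limit by continuity. Then $\langle\nu,w-v\rangle\le\langle\nu,w\rangle\le-\rho_R$.

*The estimate fails.* Fix an integer $N\ge1$ and set

$$a=3^{-N}/10,\qquad\varepsilon=a^3,\qquad\tau_j=(4\cdot3^j-2)\varepsilon\quad(0\le j\le N).$$

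Then $\tau_N\le a^2$ and $10Na\le1$. Let $\hat x$ start at time $0$ from $(a,0,\varepsilon,0)\in K\cap B$, with

$$\hat x_1'=0,\qquad\hat x_3'=\beta(t,\hat x),\qquad\hat x_4'=2/\sqrt t.$$

Let $\hat x_2$ interpolate linearly the values $\hat x_2(0)=0$ and $\hat x_2(\tau_j)=(-1)^j(\tau_j+2\varepsilon)$, and stay constant after $\tau_N$. Its slopes are $\pm2$ or $0$, so $\hat x$ is an $F$-trajectory.

We have $\hat x_3(t)\ge\varepsilon+t$, with equality on $[0,a^2]$. Therefore $|\hat x_2|\le\hat x_3+\varepsilon$. Since $\sqrt{a^6+\hat x_2^2}\le\varepsilon+|\hat x_2|$, this gives $\Delta\le2\varepsilon$.

Let $x$ be any feasible $F$-trajectory with $x(0)=\hat x(0)$, and put $D=\|x-\hat x\|$. Then $x_1\equiv a$. For a.e. $t\le a^2$, either $x_3'=1=\hat x_3'$, or else $x_3'=6$ and $|x_4'-\hat x_4'|\ge1/\sqrt t\ge1/a$. Hence $x_3\le\hat x_3+5aD$ on $[0,a^2]$. Feasibility gives $|x_2|\le x_3$, so

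$$(-1)^j(\hat x_2-x_2)(\tau_j)\ge\hat x_3(\tau_j)+\varepsilon-x_3(\tau_j)\ge\varepsilon-5aD .$$

Summing the variation of $\hat x_2-x_2$ over the $N$ intervals $[\tau_{j-1},\tau_j]$ yields

$$D\ge2N(\varepsilon-5aD)\ge2N\varepsilon-D,$$

that is, $D\ge N\varepsilon$. With $r_0=1$ and $\varepsilon_0=\varepsilon$, (II.5) would force $N\le3C$ for every $N$. □

## V. CONCLUSIONS

Under (II.1) and boundedness of the velocity sets at boundary points, the NFT theorem of [7] follows from Ekeland's principle and one needle variation. Of the inward pointing condition of [7], only the requirement $w-v\in\operatorname{Int}C_K(x)$ is used. The constant obtained is not explicit. The boundedness assumption cannot be omitted, and it is automatically satisfied in the application to the normal maximum principle in [7].
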